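# A restarted dual network exterior point simplex type algorithm with a subquadratic number of iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual network exterior point simplex algorithm (DNEPSA) of Geranis, Paparrizos and Sifaleras is known to solve a nondegenerate minimum cost network flow problem in finitely many iterations. We give a randomized algorithm that restarts DNEPSA on perturbed auxiliary networks and leaves its entering and leaving rules unchanged. The algorithm solves exactly every uncapacitated problem with $n$ nodes, integer data and no negative cycle, degenerate or not. Its expected total number of iterations is $O(n^{3/2}L^4\log^5 n)$, where $L$ is logarithmic in $n$ and in the magnitude of the data. For capacitated networks with $m\ge n$ arcs the bound is $m\sqrt n$, up to similar factors. For polynomially bounded data, both bounds are smaller by a factor of almost $\sqrt n$ than the best pivot bounds published for network simplex algorithms. They are weakly polynomial, and they assume exact real arithmetic and continuous random numbers.

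**Keywords.** Network flows, minimum cost network flow problem, exterior point simplex algorithm, randomized algorithms.

**Mathematics Subject Classification.** 90C27, 90B10, 90C05, 68W20.

## 1. Introduction

The minimum cost network flow problem (MCNFP) asks for the cheapest way to move given supplies to given demands along the arcs of a directed network. It contains the shortest path, assignment and transportation problems, and its many applications are surveyed in [1].

Simplex type algorithms for the MCNFP move from one spanning tree to another, and they are usually compared by the number of these pivots. Natural rules can need exponentially many [23]. For uncapacitated networks with $n$ nodes, the dual algorithm of Orlin, Plotkin and Tardos [18] needs $O(n^2\log n)$ pivots. For capacitated networks with $m$ arcs, the dual algorithm of Armstrong and Jin [2] needs $O(mn\log n)$. The primal algorithms of [17, 21] need $O(mn\min\{\log(nC),m\log n\})$ pivots for integer costs bounded by $C$. Even for the assignment problem, the classical dual and exterior point bounds are quadratic [5, 19]. Methods of other types solve the MCNFP in almost linear or near-linear time [7, 22].

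Exterior point algorithms, reviewed in [20], may visit trees that are neither primal nor dual feasible. Geranis, Paparrizos and Sifaleras [12] proved that their algorithm of this kind, DNEPSA, is correct and finite on nondegenerate uncapacitated problems. They estimated its complexity by regression, and left open both a rigorous bound and the capacitated case.

This paper presents a restarted version of DNEPSA, called R-DNEPSA. Let the data be integers, let there be no negative cycle, and let $L$ be logarithmic in $n$ and in the magnitude of the data. We prove that

1. R-DNEPSA finds an optimal flow or detects infeasibility, with no assumption on degeneracy;
2. its expected total number of DNEPSA iterations is $O(n^{3/2}L^4\log^5n)$ on every such uncapacitated instance, however dense;
3. on capacitated instances with $m\ge n$ this number is $m\sqrt n$, up to logarithmic factors of the same kind.

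Apart from the runs of DNEPSA, the algorithm performs only $O((m+n\log n)L^2\log n)$ expected operations. For polynomially bounded data these are, to our knowledge, the first pivot bounds below $n^2$ and $mn$ for a simplex type method for the general MCNFP. The rules in [2, 18] are deterministic and strongly polynomial, whereas R-DNEPSA is randomized, is weakly polynomial and pivots on auxiliary networks. We do not bound a single run of DNEPSA on an unperturbed input, and we do not improve the running times of [7, 22].

Several ingredients come from earlier work. Random perturbations are used to bound parametric simplex paths in [4, 10, 13]. Our counting on a fine grid follows the smoothed analysis of successive shortest paths [6]. The square root comes from balancing the change of the potentials against the remaining infeasibility, as Gabow and Tarjan [11] do for unit capacities. Replacing $m$ by $n$ in the size of the duality gap is in the spirit of [15], and we do it by repeated uniform sampling, as in [8, 9]. The new points are a separate balance for every arc, which makes the argument work for arbitrary supplies, and a path condition that supports this balance and that DNEPSA itself can restore.

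Section 2 fixes the notation and Section 3 describes the algorithm. Its correctness is proved in Section 4, and its iterations are counted in Section 5. Section 6 lists some open questions.

## 2. Problem statement and notation

Let $G=(N,A)$ be a directed network with $n\ge2$ nodes and $m$ arcs. We assume that it has no loops or parallel arcs, so $m\le n^2$. Let $M$ be its incidence matrix. The column $M_e$ of an arc $e=(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$. The uncapacitated MCNFP and its dual are

$$\min\{c^Tx: Mx=b,\ x\ge0\},\qquad \max\{b^Tw: s=c-M^Tw\ge0\}. \tag{2.1}$$

The vectors $b$ and $c$ are integral, and $\sum_i b_i=0$. We assume that no directed cycle has negative cost. This is equivalent to dual feasibility, which [12] also requires. Put

$$B=\max\Big\{1,\sum_i|b_i|\Big\},\qquad C=\max\{1,\max_e|c_e|\},\qquad L=\log_2(2nBC).$$

Let $\tau\le n$ be the size of a nonempty set of nodes that contains an end of every arc. The algorithm does not need to know $\tau$. Paths and cycles are simple, and they ignore orientations unless they are called directed. Arithmetic on real numbers is exact, and continuous random variables can be sampled.

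The following terms apply to any network. A *pair* $(x,s)$ consists of a feasible flow $x$ and a strictly positive vector of the form $s=c-M^Tw$. Its *gap* is $x^Ts=c^Tx-b^Tw$. An average of pairs is therefore a pair, and its gap is the average of their gaps. Any two pairs satisfy $(x-\hat x)^T(s-\hat s)=0$, that is,

$$\hat x^Ts+x^T\hat s=\hat x^T\hat s+x^Ts. \tag{2.2}$$

For $\mu>0$, a pair is *$\mu$-spread* if the ends of every arc $e$ are joined by a path $P_e$ of arcs with positive flow such that

$$\sum_{f\in P_e}\frac1{x_f}\le\frac{s_e}{\mu}. \tag{2.3}$$

For $P_e=\{e\}$ this is the familiar condition $x_es_e\ge\mu$, which forces a gap of at least $m\mu$. Longer paths allow a gap close to $n\mu$.

## 3. Algorithm description

We first recall an iteration of DNEPSA [12]. Let $T$ be the current tree, with basic flow $x$ and reduced costs $s$. Let $I_-$ be the set of its arcs with negative flow, and $I_+$ the set of its other arcs. A nonbasic arc $e$ closes a cycle with $T$. Let $d_e$ be the number of arcs of $I_-$ on this cycle that are oriented against $e$, minus the number oriented with $e$.

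If $I_-=\emptyset$, DNEPSA stops. Otherwise the entering arc attains

$$\alpha=\min\{s_e/(-d_e): e\in J_-\},\qquad J_-=\{e\notin T: s_e\ge0,\ d_e<0\}.$$

Flow is pushed around the cycle in the direction of the entering arc. The leaving arc is the first one whose flow reaches zero, either from below in $I_-$ or from above in $I_+$.

R-DNEPSA calls DNEPSA only through the following procedure. Throughout, $\varepsilon=1/800$.

**Procedure RUN.** The input is a connected network with $n_1$ nodes, $m_1$ arcs and supplies $b$, together with a root node $r$ and a pair $(\hat x,\hat s)$. Put $k=\lceil\log_2(2m_1)\rceil$. For every arc $e$ draw $\xi_e$ and $\zeta_e$, all independent, with density $\frac{k+1}2(1-|t|)^k$ on $(-1,1)$. Set

$$\ell_e=\varepsilon(2+\xi_e)\hat x_e,\qquad \kappa_e=\varepsilon(2+\zeta_e)\hat s_e,\qquad \beta=b-M\ell,\qquad \gamma=\hat s-\kappa. \tag{3.1}$$

For every node $i\ne r$ add an *artificial* arc of cost zero, namely $(r,i)$ if $\beta_i>0$ and $(i,r)$ otherwise. The other arcs are called *real*. Since $\gamma>0$, the star of artificial arcs is a dual feasible tree for the supplies $\beta$ and the costs $\gamma$. Run DNEPSA from this star, deleting each artificial arc when it leaves the tree. If $\tilde x$ and $\tilde s$ are the final flow and reduced costs, return $(\tilde x+\ell,\ \tilde s+\kappa)$.

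The main algorithm consists of the following steps.

**Step 0 (Initializations).** Add to $G$ a node $0$ with $b_0=0$, and arcs $(i,0)$ and $(0,i)$ of cost $nC$ for all $i\in N$. Turn this extended network into a transportation network $H$, as in [16]. To do so, put $B_i=2B$ for $i\in N$ and $B_0=(2n+1)B$. Each node $i$ becomes a source $i'$ with supply $B_i+b_i$ and a sink $i''$ with demand $B_i$, joined by an arc $(i',i'')$ of cost zero. Each arc $(i,j)$ becomes $(i',j'')$ and keeps its cost.

The network $H$ has $n_0=2n+2$ nodes, $m_0=m+3n+1$ arcs and total supply $W=(4n+1)B$. Denote its costs by $c'$. Put $Z=2m_0W$, draw independent uniform integers $z_e\in\{1,\dots,Z\}$, and from now on give $H$ the costs

$$\bar c_e=ZWc'_e+z_e.$$

Let $\bar C=\max_e|\bar c_e|$. The starting pair has $s^0_e=\bar c_e+2\bar C$, which corresponds to potential $-2\bar C$ at the sources and $0$ at the sinks. Its nonzero flows are

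$$x^0_{i'0''}=2B+b_i,\qquad x^0_{0'i''}=2B\quad(i\in N),\qquad x^0_{0'0''}=B. \tag{3.2}$$

The parameters are

$$\Gamma_0=3\bar CW,\qquad \Phi=\lceil\log_2(4W\Gamma_0)\rceil,\qquad h=\lceil\log_2(3\Gamma_0\varepsilon^{-\Phi})\rceil,\qquad J=(2h+1)(\lfloor\log_2m_0\rfloor+1),$$

$$q=\big\lceil8+8n_0\ln\big(n_0(m_0+1)\big)\big\rceil,\qquad \Delta=2+2\log_{9/8}q,\qquad Q=16qJ^2\Delta .$$

Uniformly in $z$, they satisfy

$$\Phi,h=O(L),\qquad J=O(L\log n),\qquad q=O(n\log n),\qquad Q=O(nL^2\log^4n). \tag{3.3}$$

The algorithm performs $\Phi$ *phases*. A phase starts with a pair $(\hat x,\hat s)$ of $H$ and a bound $\Gamma$ on its gap, and it keeps both fixed until its end. For every *scale* $g\in\{-h+1,\dots,h+1\}$ it sets

$$\nu=\frac{\Gamma}{4q},\qquad \rho=2^{g+1}J,\qquad \sigma=\frac\nu\rho, \tag{3.4}$$

and lets $U$ be the set of all arcs of $H$. It then repeats *rounds*, consisting of Steps 1–3, until $U$ is empty.

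**Step 1 (Sampling).** Draw arcs $e_1,\dots,e_q$ from $U$, uniformly and independently. For each index $a$, with $e_a=(i,j)$, add to $H$ a new node $v_a$ of demand $\sigma$ and the arcs $(i,v_a)$ and $(j,v_a)$, and add $\sigma$ to the supply of $j$. Extend the pair by

$$\hat x_{iv_a}=0,\qquad \hat x_{jv_a}=\sigma,\qquad \hat s_{iv_a}=\hat s_{e_a}+\rho,\qquad \hat s_{jv_a}=2\rho. \tag{3.5}$$

This *auxiliary network* has the cost vector $\hat s$ and is used for one round only. In effect, each sampled arc offers a discount $\rho$ on $\sigma$ units of flow.

**Step 2 (Pivoting).** Apply RUN to the auxiliary network with root $0'$, and let $(x^\circ,s^\circ)$ be the result. For every arc $e=(i,j)$ of $H$ put

$$x_e=x^\circ_e+\sum_{a:\,e_a=e}x^\circ_{iv_a},\qquad s_e=s_e^\circ. \tag{3.6}$$

**Step 3 (Choice of the remaining arcs).** Form an undirected multigraph on the nodes of $H$, with one edge $e_a$ for each index $a$ such that $x_{e_a}\ge\sigma/2$. Partition its nodes into *clusters* by ball growing [3], as follows. In the graph induced by the unclustered nodes, choose a node. Take the smallest ball around it for which the number of edges leaving the ball is at most $1/8$ of the number inside. Make this ball a cluster and repeat. Then let

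$$U'=\{e\in U: s_e<\rho/2\text{ and the ends of }e\text{ lie in different clusters}\}. \tag{3.7}$$

If $|U'|\le|U|/2$, the round is *accepted*: store $(x,s)$ and replace $U$ by $U'$. Otherwise discard the round.

**Step 4 (Averaging).** When all scales have been treated, replace $(\hat x,\hat s)$ by the average of the pairs stored in this phase, and halve $\Gamma$.

**Step 5 (Test of optimality).** After the last phase, round $\hat x$ to a nearest integer vector $x^*$. If $x^*$ is infeasible in $H$ or $\hat s^Tx^*\ge1$, return to Step 0. Otherwise read $x^*$ as a flow in the extended network. If this flow uses node $0$, report that (2.1) is infeasible. If it does not, output it.

The whole method is summarized in Algorithm 1.

```
Algorithm 1. R-DNEPSA
Require: G = (N, A), b, c
repeat
    Build H, its costs and the starting pair; set Γ = Γ0     (Step 0)
    for phase = 1, ..., Φ do
        for g = -h+1, ..., h+1 do
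            Set ν, ρ, σ by (3.4), and U = all arcs of H
            while U is not empty do
                Build an auxiliary network                   (Step 1)
                Call RUN and compute (x, s) by (3.6)         (Step 2)
                Compute U' by (3.7)                          (Step 3)
                if |U'| ≤ |U|/2 then store (x, s), set U = U'
        Average the pairs stored in this phase; halve Γ      (Step 4)
until the rounded flow passes the test                       (Step 5)
```

## 4. Mathematical proof of correctness

Consider first one call of RUN whose input pair is $\mu$-spread for some $\mu>0$. Vectors indexed by arcs refer to the real arcs.

By (2.3), the arcs with $\hat x_e>0$ form a connected spanning subgraph. Hence the affine map $\xi\mapsto(\beta_i)_{i\ne r}$ is onto, and $(\beta_i)_{i\neq r}$ has a density. The vector $\gamma$ has a density too, and it is independent of $\beta$. Thus, with probability one, no nonempty proper set of nodes has total supply zero, and so no basic flow is zero. Also with probability one, no cycle of real arcs has signed cost zero.

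Put $R(x)=\sum_{i\ne r}|\beta_i-(Mx)_i|$. For $\alpha,\lambda\ge0$ consider the problems

$$\mathcal D(\alpha):\quad \max\{\beta^Tw: M^Tw\le\gamma,\ w_r=0,\ |w_i|\le\alpha\text{ for all }i\},$$

$$\mathcal P(\lambda):\quad \min\{\gamma^Tx: x\ge0,\ R(x)\le\lambda\}.$$

If $x\ge0$ and $w$ is feasible for $\mathcal D(\alpha)$, then

$$\beta^Tw=x^TM^Tw+(\beta-Mx)^Tw\le\gamma^Tx+\alpha R(x). \tag{4.1}$$

Let $T_t$ be the tree after $t$ iterations, $x^t$ its flow on the real arcs, and $F_t=R(x^t)$. Let $\alpha_t$ be the ratio found in iteration $t$, and put $\alpha_0=0$. The first theorem shows that DNEPSA solves both families of problems as it proceeds. It builds on the dual feasibility of $s+\alpha d$, observed in [12, Theorem 4.5].

**Theorem 4.1.** *With probability one, DNEPSA stops at an optimal tree of real arcs. Along the way, real basic arcs have positive flow, the ratios $\alpha_t$ strictly increase, and the values $F_t$ strictly decrease to zero. Moreover:*

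*(a) There are optimal solutions $w(\alpha)$ of $\mathcal D(\alpha)$ such that every coordinate of $y(\alpha)=\gamma-M^Tw(\alpha)$ is 2-Lipschitz in $\alpha$. If $e$ enters in iteration $t$, then $y_e(\alpha_t)=0$ and $y_e>0$ on $(\alpha_{t-1},\alpha_t)$.*

*(b) Let $x(\lambda)$ interpolate linearly between the points $x(F_t)=x^t$, with $x(\lambda)=0$ for $\lambda\ge F_0$. Then $x(\lambda)$ is optimal for $\mathcal P(\lambda)$, and each of its coordinates is 1-Lipschitz in $\lambda$.*

*(c) For every $t$, $\alpha_tF_t\le\hat x^T\hat s$.*

*Proof.* Removing the artificial arcs from $T_t$ leaves the component of $r$ and one further component for each artificial arc. Define $\pi^t$ to be $0$ on the component of $r$, $+1$ on a component attached by an arc $(r,i)$, and $-1$ on a component attached by an arc $(i,r)$. Let $w^t$ be the basic potentials of $T_t$, with $w^t_r=0$.

The vector $w^t+\alpha\pi^t$ is determined by three conditions. It vanishes at $r$, it makes the real tree arcs tight, and it equals $\alpha\pi^t_i$ at the end $i\ne r$ of each artificial tree arc. For a nonbasic arc $e=(i,j)$, the definition of $d$ gives $d_e=\pi^t_j-\pi^t_i$. So the reduced cost of $e$ at $w^t+\alpha\pi^t$ is $s_e+\alpha d_e$.

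We show by induction that $I_-$ is the set of artificial arcs of $T_t$, and that $w^t+\alpha_t\pi^t$ is feasible for $\mathcal D(\alpha_t)$. Both statements hold for the star.

Suppose that they hold for $T_t$, and let $\alpha\ge\alpha_t$. The bounds $|w_i|\le\alpha$ remain valid for $w^t+\alpha\pi^t$, because $|\pi_i^t|\le1$. An arc with $d_e<0$ has $s_e\ge-\alpha_td_e\ge0$, so it belongs to $J_-$. Hence $w(\alpha)=w^t+\alpha\pi^t$ is feasible for $\alpha_t\le\alpha\le\alpha_{t+1}$, and for all $\alpha\ge\alpha_t$ if $J_-=\emptyset$.

For $i\neq r$, the residual $\beta_i-(Mx^t)_i$ is nonzero only at the end of an artificial tree arc, and there it has the sign of $\pi_i^t$. So $x^t$ and $w(\alpha)$ give equality in (4.1). It follows that, on this range of $\alpha$,

$$w(\alpha)\text{ is optimal for }\mathcal D(\alpha),\quad\text{and}\quad x^t\text{ minimizes }\gamma^Tx+\alpha R(x)\text{ over }x\ge0. \tag{4.2}$$

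The flow $\hat x-\ell$ is nonnegative and has $R(\hat x-\ell)=0$. Therefore $\alpha F_t\le\gamma^T(\hat x-\ell)\le\hat x^T\hat s$. This proves (c), and it shows that $J_-\ne\emptyset$ whenever $I_-\ne\emptyset$.

The entering arc $e=(i,j)$ has $\pi^t_i>\pi^t_j$. Its cycle thus contains exactly $-d_e\in\{1,2\}$ artificial arcs, all oriented with $e$. Pushing one unit around the cycle lowers $R$ by $-d_e$. The amount pushed is positive, and no flow changes sign. So $I_-$ is again the set of artificial tree arcs, and $F_{t+1}<F_t$. The vector $w(\alpha_{t+1})$ satisfies the three conditions for $T_{t+1}$, so it equals $w^{t+1}+\alpha_{t+1}\pi^{t+1}$. This completes the induction and shows that $w(\cdot)$ is continuous.

No tree repeats, since $F_t$ decreases. The last tree has no artificial arc, so it is primal feasible and has $\pi^t=0$. Hence it is also dual feasible.

We turn to the strict increase of the ratios. We have $\alpha_1>0$ because $\gamma>0$. Each $\alpha_t$ is the signed cost of the cycle of iteration $t$, divided by 1 or 2. Two consecutive iterations use different cycles. Otherwise the arc that has just left would enter again, the cycle would be traversed in the opposite direction, and that arc would have $d_e>0$. Different cycles have different nonempty sets of real arcs, since the artificial arcs form a forest. Thus $\alpha_t=\alpha_{t+1}$ implies one of finitely many nontrivial linear equations in $\gamma$, an event of probability zero. Statement (a) follows, because the slopes of $y_e$ lie in $[-2,2]$ and the entering arc has negative slope.

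By (4.2), both $x^{t-1}$ and $x^t$ minimize the convex function $\gamma^Tx+\alpha_tR(x)$, and so does every point between them. On this segment $R(x(\lambda))=\lambda$, so $x(\lambda)$ is optimal for $\mathcal P(\lambda)$. For $\lambda\ge F_0$ the zero flow is optimal. The slopes of $x_e$ have absolute value $0$, $1/2$ or $1$, which completes (b). □

The next theorem measures the progress made by one call.

**Theorem 4.2.** *With probability one, RUN returns a pair $(x,s)$ with $x\ge\varepsilon\hat x$, $s\ge\varepsilon\hat s$ and $x^Ts\le4\varepsilon\,\hat x^T\hat s$.*

*Proof.* We have $Mx=\beta+M\ell=b$, and $s=\hat s-M^Tw$ for the final potentials $w$. Also $x\ge\ell\ge\varepsilon\hat x$ and $s\ge\kappa\ge\varepsilon\hat s$. Using $\tilde x^T\tilde s=0$ and (2.2), we get

$$x^Ts=\ell^Ts+\tilde x^T\kappa\le3\varepsilon(\hat x^Ts+x^T\hat s)=3\varepsilon(\hat x^T\hat s+x^Ts).$$

Finally, $3\varepsilon/(1-3\varepsilon)\le4\varepsilon$. □

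A call reduces the gap, but it may weaken (2.3) by a larger factor. The rounds repair this loss. Call a pair of $H$ *$\Gamma$-admissible* if its gap is at most $\Gamma$ and it is $(\Gamma/Q)$-spread.

**Theorem 4.3.** *Consider a round in a phase whose pair $(\hat x,\hat s)$ is $\Gamma$-admissible.*

*(a) The extended pair (3.5) has gap at most $3\Gamma/2$ and is $(\Gamma/Q)$-spread.*

*(b) With probability one, (3.6) defines a pair of $H$ with $x\ge\varepsilon\hat x$, $s\ge\varepsilon\hat s$ and gap at most $\Gamma/2$.*

*(c) Given all earlier rounds, the round is accepted with probability at least $1/2$.*

*Proof.* (a) Each index adds $2\rho\sigma=2\nu$ to the gap, and $2q\nu=\Gamma/2$. Put $\mu=\Gamma/Q$. Then $\mu\le\nu$, so $1/\sigma=\rho/\nu\le\rho/\mu$. For $e_a=(i,j)$, the arc $(j,v_a)$ therefore serves as its own path in (2.3). For $(i,v_a)$ take $P_{e_a}$ followed by $(j,v_a)$. The sum along this path is at most $(\hat s_{e_a}+\rho)/\mu$.

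(b) By (a) and Theorem 4.2, the gap $\Gamma^\circ$ of $(x^\circ,s^\circ)$ satisfies

$$\Gamma^\circ\le6\varepsilon\Gamma\le\Gamma/128=q\nu/32. \tag{4.3}$$

For $e_a=(i,j)$ we have

$$x^\circ_{iv_a}+x^\circ_{jv_a}=\sigma,\qquad s^\circ_{iv_a}-s^\circ_{jv_a}=s_{e_a}-\rho. \tag{4.4}$$

The first equation is flow conservation at $v_a$, and it shows that $x$ is feasible in $H$. The second holds for $\hat s$ and is unaffected by a change of potentials. It gives $s_{e_a}\le s^\circ_{iv_a}+\rho$. Hence $x^Ts\le\Gamma^\circ+q\sigma\rho\le\Gamma/128+\Gamma/4\le\Gamma/2$. The lower bounds follow from Theorem 4.2.

(c) We first show that $e_a\in U'$ for at most $q/4$ indices $a$. Suppose that $e_a\in U'$ and $x_{e_a}<\sigma/2$. Then (4.4) gives $x^\circ_{jv_a}>\sigma/2$ and $s^\circ_{jv_a}>\rho/2$. So the arc $(j,v_a)$ contributes more than $\nu/4$ to $\Gamma^\circ$. By (4.3) there are at most $q/8$ such indices.

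Every other index with $e_a\in U'$ is an edge of the multigraph joining two clusters. Charge it to the cluster formed first. Each cluster is charged at most $1/8$ of the number of edges inside it, so there are at most $q/8$ of these indices as well.

Next, $U'$ belongs to a small family of sets that is fixed before the sample is drawn. There are at most $n_0^{n_0}$ partitions of the nodes. There are at most $(m_0+1)^{n_0}$ sets of the form $\{e:\hat s_e-(M^Tw)_e<\rho/2\}$ with $w\in\mathbb R^{n_0}$. To see this, choose one $w$ for each such set and lower the threshold $\rho/2$ slightly. The chosen points then lie in different open regions of an arrangement of $m_0$ hyperplanes. The number of regions is at most $\sum_{i\le n_0}\binom{m_0}i\le(m_0+1)^{n_0}$.

By Hoeffding's inequality, a fixed set containing more than half of $U$ receives at most $q/4$ samples with probability at most $\exp(-q/8)$. The probability that this happens for some member of the family is at most

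$$\big(n_0(m_0+1)\big)^{n_0}\exp(-q/8)\le\exp(-1)<1/2.$$

Outside this event, $|U'|\le|U|/2$. □

We can now show that every phase starts with a pair of the same quality $Q$.

**Theorem 4.4.** *With probability one, for $t=0,\dots,\Phi$ the first $t$ phases terminate and leave a $(2^{-t}\Gamma_0)$-admissible pair.*

*Proof.* We have $\bar C\le s^0_e\le3\bar C$ and $\sum_ex^0_e=W$, so the starting gap is at most $\Gamma_0$. The ends of any arc are joined by a path of at most three of the arcs in (3.2), each with flow at least $B$. Thus the starting pair is $\mu$-spread for $\mu=B\bar C/3=\Gamma_0/(36n+9)\ge\Gamma_0/Q$.

Consider a phase that starts with a $\Gamma$-admissible pair. Each scale has at most $\lfloor\log_2m_0\rfloor+1$ accepted rounds. By Theorem 4.3 the phase terminates and stores at most $J$ pairs, whose average $(\bar x,\bar s)$ has gap at most $\Gamma/2$. Induction over the phases also gives $\bar x\ge\varepsilon^\Phi x^0$ and $\bar s\ge\varepsilon^\Phi s^0$.

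On the arcs in (3.2), the bound on the gap implies $\bar s_f\le\Gamma_0\varepsilon^{-\Phi}$. For any other arc $(i',j'')$, the quantity

$$s_{i'j''}-s_{i'0''}-s_{0'j''}+s_{0'0''}$$

does not depend on the potentials, and at the start it is at most $4\bar C\le\Gamma_0$. Hence $\varepsilon^\Phi\le\bar s_e\le3\Gamma_0\varepsilon^{-\Phi}$, and so $2^{-h}\le\bar s_e\le2^h$, for every arc $e$.

Fix $e$, and take the scale $g$ with $\bar s_e<2^g\le2\bar s_e$. It lies in the range treated by the phase. At this scale $J\bar s_e<\rho/2$ and $\rho\le4J\bar s_e$. Consider the accepted round in which $e$ was removed from $U$, and its stored pair $(x,s)$. Since $s_e\le J\bar s_e<\rho/2$, the ends of $e$ lay in one cluster.

A ball that is enlarged for the first time acquires an inner edge, and every further enlargement multiplies the number of inner edges by more than $9/8$. So each cluster has radius at most $1+\log_{9/8}q$. The ends of $e$ are therefore joined by a path $P_e$ of at most $\Delta$ arcs with $x_f\ge\sigma/2$. As $\bar x\ge x/J$, we obtain

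$$\sum_{f\in P_e}\frac1{\bar x_f}\le\frac{2J\Delta\rho}{\nu}\le\frac{32qJ^2\Delta}{\Gamma}\,\bar s_e=\frac{Q}{\Gamma/2}\,\bar s_e .$$

Hence $(\bar x,\bar s)$ is $(\Gamma/2)$-admissible. □

The last theorem of this section passes from a small gap to an exact solution. Its uniqueness argument is the isolation lemma in the form used in [14].

**Theorem 4.5.** *Each attempt, from Step 0 to Step 5, passes the test with probability at least $1/2$. When the test is passed, the answer is correct.*

*Proof.* The feasible flows of $H$ form a polytope with integral vertices in $[0,W]^{m_0}$. With the other costs fixed, the optimal value is a concave piecewise linear function of $z_e$. Its slopes are integers in $[0,W]$, so it has at most $W$ breakpoints. If two optimal flows differ on $e$, then $z_e$ is a breakpoint. The optimum is therefore unique with probability at least $1-m_0W/Z=1/2$.

Assume that it is unique. The final gap is at most $1/(4W)$, and every other vertex costs at least one unit more than the optimum. When $\hat x$ is written as a convex combination of vertices, the other vertices thus have total weight at most $1/(4W)$. So $\hat x$ is within $1/4$ of the optimum in every coordinate, and $x^*$ is the optimum. Also $\hat s^Tx^*\le\hat s^T\hat x<1$, so the test is passed.

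Conversely, an integral feasible flow with $\hat s^Tx^*<1$ costs less than the optimum plus one, so it is optimal for $\bar c$. It is also optimal for $c'$, because $z^Tx\in[W,ZW]$ for every feasible $x$.

Dropping the arcs $(i',i'')$ maps feasible flows of $H$ to feasible flows of the extended network, at equal cost. That network has no negative directed cycle, since a cycle through node $0$ costs at least $2nC-(n-1)C$. So it has an optimal flow with inflow at most $B$ at every node, and this flow is the image of a feasible flow of $H$. Hence the image of $x^*$ is optimal in the extended network.

If this image avoids node $0$, it is optimal for (2.1). Suppose that it uses node $0$ although (2.1) has a feasible flow. The difference of the two flows decomposes into augmenting cycles, one of which traverses two arcs at node $0$ backwards. That cycle costs at most $-2nC+(n-1)C<0$, which contradicts optimality. □

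## 5. Expected complexity of R-DNEPSA

We return to a single call of RUN. Write $\omega=(\xi,\zeta)\in\Omega=(-1,1)^{2m_1}$. Let $p$ be the density of $\omega$, extended by zero outside $\Omega$, and put $\Psi=\max_i k/(1-|\omega_i|)$. Each term of this maximum has $k$-th moment $k^k(k+1)$. Hence

$$\mathbb E\,\Psi\le k\big(2m_1(k+1)\big)^{1/k}\le4k. \tag{5.1}$$

The next theorem bounds the probability that a flow or a reduced cost is small but positive. Its indicator functions will let us sum over the arcs of a tree or a cycle, instead of over all arcs.

**Theorem 5.1.** *Let $u\in\mathbb R^{2m_1}$, and let $Y\ge0$ be measurable on $\Omega$. Suppose that, for every $\eta>0$ and almost every $\omega$ with $Y(\omega)>0$ and $\omega+\eta u\in\Omega$, we have $Y(\omega+\eta u)>\eta$. Then*

$$\Pr[0<Y\le\eta]\le\eta\|u\|_1\min\big\{\mathbb E[\Psi\mathbf 1_{Y>0}],\ \mathbb E[\Psi\mathbf 1_{Y=0}]\big\}+o(\eta)$$

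*as $\eta\to0$, where the error term depends only on $p$ and $u$.*

*Proof.* The function $p$ is Lipschitz and has compact support. Therefore $\int\partial_up=0$ and, by dominated convergence,

$$\int|p(\omega+\eta u)-p(\omega)-\eta\,\partial_up(\omega)|\,d\omega=o(\eta).$$

Let $S=\{Y>0\}$. The hypothesis gives $\Pr[Y>\eta]\ge\int_Sp(\omega+\eta u)\,d\omega$. Hence

$$\Pr[0<Y\le\eta]\le\eta\Big|\int_S\partial_up\Big|+o(\eta)=\eta\Big|\int_{\Omega\setminus S}\partial_up\Big|+o(\eta).$$

It remains to note that $|\partial_up|\le\|u\|_1\Psi p$ almost everywhere. □

We now count the iterations of one call. While $\alpha$ is small compared with $\hat s_e$, the random cost of $e$ keeps it from entering often. Once $\alpha$ is large, little infeasibility remains, and the random supplies along $P_e$ keep $e$ from leaving often.

**Theorem 5.2.** *Let the input pair of RUN be $\mu$-spread, with gap at most $\Gamma$. Suppose that every cycle of real and artificial arcs has at most $\chi$ arcs, and put $\Lambda=1+\ln(\hat s_{\max}/\hat s_{\min})$. Then the expected number of iterations is at most*

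$$n_1+\frac{12k\Lambda}{\varepsilon}\sqrt{\frac{n_1\chi\Gamma}{\mu}}.$$

*Proof.* The feasible set of $\mathcal D(\alpha)$ depends only on $\gamma$, and that of $\mathcal P(\lambda)$ only on $\beta$. In both cases the objective has a density and is independent of the feasible set. So for each fixed $\alpha$ or $\lambda$ the optimum is almost surely unique. For a fixed vector $\eta u$, this uniqueness and the conclusions of Theorem 4.1 hold at both $\omega$ and $\omega+\eta u$, for almost every $\omega$ with both points in $\Omega$.

Fix $K>0$. Call iteration $t$, with entering arc $e$, *early* if $\alpha_t\le K\hat s_e$, and *late* otherwise. We use the grid $\{\delta,2\delta,\dots\}$ and let $\delta\to0$ along a sequence.

*Early iterations.* Fix $e$ and $\alpha>0$. Let $u$ have the single nonzero coordinate $-1/(\varepsilon\hat s_e)$, at $\zeta_e$. Adding $\eta u$ to $\omega$ raises $\gamma_e$ by $\eta$ and changes nothing else. If $y_e(\alpha)>0$, this relaxes an inactive constraint of $\mathcal D(\alpha)$. The optimum stays the same, and $y_e(\alpha)$ grows by $\eta$. Theorem 5.1 gives

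$$\Pr[0<y_e(\alpha)\le2\delta]\le\frac{2\delta}{\varepsilon\hat s_e}\,\mathbb E[\Psi\mathbf 1_{y_e(\alpha)=0}]+o(\delta), \tag{5.2}$$

uniformly in $\alpha$.

Suppose that $e$ enters in an early iteration $t$. For small $\delta$, the last grid point $\alpha<\alpha_t$ lies in $(\alpha_{t-1},\alpha_t)$. By Theorem 4.1(a) it satisfies $0<y_e(\alpha)\le2\delta$, and also $\alpha\le K\hat s_e$. Different iterations give different grid points. By Fatou's lemma, the expected number of early iterations is at most

$$\liminf_{\delta\to0}\ \sum_{\alpha}\ \sum_{e:\,K\hat s_e\ge\alpha}\Pr[0<y_e(\alpha)\le2\delta].$$

The sum has $O(1/\delta)$ terms, so the errors in (5.2) vanish in the limit. For each $\alpha$, the arcs with $y_e(\alpha)=0$ form a forest, since no real cycle has signed cost zero. There are thus fewer than $n_1$ of them. Every arc in the inner sum has $\hat s_e\ge\max\{\hat s_{\min},\alpha/K\}$. Using (5.1), we obtain the bound

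$$\frac{8kn_1}{\varepsilon}\int_0^{K\hat s_{\max}}\frac{d\alpha}{\max\{\hat s_{\min},\alpha/K\}}=\frac{8kn_1K\Lambda}{\varepsilon}. \tag{5.3}$$

*Late iterations.* Put $\lambda_e=\Gamma/(K\hat s_e)$. There are fewer than $n_1$ iterations whose entering arc never leaves again. For any other late iteration, its entering arc $e$ next leaves in an iteration $t$ with $\alpha_t>K\hat s_e$. By Theorem 4.1(c), $F_t<\lambda_e$. This assignment is injective, so it suffices to count the iterations $t$ whose leaving arc $e$ is real and satisfies $F_t<\lambda_e$.

For $\lambda>0$, let $Y_{e,\lambda}=x_e(\lambda)$ if the left derivative of $x_e$ at $\lambda$ is nonzero, and let $Y_{e,\lambda}=0$ otherwise. Only the arcs of one cycle change their flow in an iteration. So for each $\lambda$, at most $\chi$ arcs have $Y_{e,\lambda}>0$.

Write $M_e=\sum_{f\in P_e}o_fM_f$ with signs $o_f=\pm1$. Let $u$ have the coordinate $-o_f/(\varepsilon\hat x_f)$ at $\xi_f$ for $f\in P_e$, and zeros elsewhere. By (3.1), adding $\eta u$ to $\omega$ replaces $\beta$ by $\beta+\eta M_e$ and leaves $\gamma$ unchanged. By (2.3),

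$$\|u\|_1\le\frac{\hat s_e}{\varepsilon\mu}=\frac{\Gamma}{\varepsilon\mu K\lambda_e}.$$

Suppose that $Y_{e,\lambda}>0$. Then $x_e(\lambda')>0$ for all $\lambda'$ near $\lambda$. So $x(\lambda')$ remains optimal when the constraint $x_e\ge0$ of $\mathcal P(\lambda')$ is relaxed to $x_e\ge-\eta$. Adding $\eta$ to coordinate $e$ turns the relaxed problem into $\mathcal P(\lambda')$ for the supplies $\beta+\eta M_e$.

By uniqueness at all rational $\lambda'$ and by continuity, the new function $x_e(\cdot)$ equals the old one plus $\eta$ near $\lambda$. Its left derivative is unchanged, so $Y_{e,\lambda}$ grows by $\eta$. Theorem 5.1 now gives, uniformly in $\lambda$,

$$\Pr[0<Y_{e,\lambda}\le\delta]\le\frac{\delta\,\Gamma}{\varepsilon\mu K\lambda_e}\,\mathbb E[\Psi\mathbf 1_{Y_{e,\lambda}>0}]+o(\delta).$$

Let the real arc $e$ leave in iteration $t$, with $F_t<\lambda_e$. On $[F_t,F_{t-1}]$ the function $x_e$ is linear, zero at the left end and positive at the right end. For small $\delta$, the first grid point $\lambda>F_t$ lies inside this interval and below $\lambda_e$. By Theorem 4.1(b), it satisfies $0<Y_{e,\lambda}\le\delta$.

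Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $\lambda_e$. Their ratio is that of the extreme values of $\hat s_e$. Applying Fatou's lemma as before, we bound the expected number of these iterations by

$$\frac{4k\chi\Gamma}{\varepsilon\mu K}\int_0^{\lambda_{\max}}\frac{d\lambda}{\max\{\lambda_{\min},\lambda\}}=\frac{4k\chi\Gamma\Lambda}{\varepsilon\mu K}. \tag{5.4}$$

Adding $n_1$, (5.3) and (5.4), with $K=\sqrt{\chi\Gamma/(n_1\mu)}$, proves the theorem. □

The main result follows by summing over the calls.

**Theorem 5.3.** *Let (2.1) have integer data and no negative directed cycle. With probability one, R-DNEPSA finds an optimal flow or correctly reports infeasibility. It makes $O(L^2\log n)$ calls of DNEPSA in expectation, and the expected total number of iterations is*

$$O\big(n\sqrt\tau\,L^4\log^5n\big),\qquad\text{in particular}\qquad O\big(n^{3/2}L^4\log^5n\big).$$

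*The remaining work is $O((m+n\log n)L^2\log n)$ arithmetic operations and random draws in expectation.*

*Proof.* By Theorem 4.5 the answer is correct, and the expected number of attempts is at most two. By Theorems 4.3(c) and 4.4, an attempt has at most $2\Phi J=O(L^2\log n)$ rounds in expectation. Outside DNEPSA, a round takes $O(m_0+q)$ operations.

Consider one round. Its auxiliary network has $n_1=n_0+q=O(n\log n)$ nodes, and $k=O(\log n)$. By Theorem 4.3(a), the ratio of the gap bound to $\mu$ is $3Q/2$. By (3.4), (3.5) and the proof of Theorem 4.4, all entries of $\hat s$ lie between $2^{-h}$ and $2^{h+4}J$. Hence $\Lambda=O(L)$.

To bound $\chi$, take $\tau$ nodes that meet every arc of $G$. Let $X$ consist of both copies of these nodes and of node $0$. Deleting $X$ removes all artificial arcs, and all arcs of $H$ except some of the form $(i',i'')$. The nodes $v_a$ are pairwise nonadjacent, and each is joined by real arcs only to the two ends of an arc of $H$. So every remaining component contains at most two nodes of $H$, and a path or cycle within it has at most five nodes. Thus $\chi=6|X|=12(\tau+1)$ is a valid bound.

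By Theorem 5.2 and (3.3), the expected number of iterations in the round, given the sample and everything before it, is

$$O\Big(n\log n+L\log n\sqrt{n\log n\cdot\tau\cdot nL^2\log^4n}\Big)=O\big(n\sqrt\tau\,L^2\log^4n\big).$$

Whether a round takes place is determined by what precedes it. We may therefore multiply this bound by the expected number of rounds. □

The parameter $\tau$ yields the bound for networks with capacities.

**Theorem 5.4.** *Consider a capacitated MCNFP with $n$ nodes and $m\ge n$ arcs, and with no negative directed cycle of arcs of infinite capacity. Let its supplies, costs and finite capacities be integers of absolute value at most $V$, where $V\ge1$. After the standard removal of capacities, R-DNEPSA solves it with an expected number of iterations*

$$O\big(m\sqrt n\,\log^4(mV)\log^5m\big).$$

*Proof.* Replace each arc $(i,j)$ of finite capacity $u_{ij}$ by a node $v$ of demand $u_{ij}$, an arc $(i,v)$ of cost $c_{ij}$ and an arc $(j,v)$ of cost zero. Add $u_{ij}$ to the supply of $j$. The flow on $(i,v)$ then represents the flow on $(i,j)$; see [1]. The new network has at most $n+m$ nodes and no negative directed cycle. The $n$ original nodes meet all its arcs. Apply Theorem 5.3 with $\tau=n$. □

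## 6. Conclusions and future work

Restarting DNEPSA on perturbed auxiliary networks replaces finite termination under nondegeneracy by an explicit bound for all dual feasible integer instances. Up to factors polylogarithmic in the size of the network and in the data, the expected number of iterations is at most $n^{3/2}$ without capacities and $m\sqrt n$ with capacities. We have not optimized the constants or the logarithmic factors, and we make no claim about practical performance.

Three questions remain. The first is whether the dependence on $L$, or the randomization, can be removed. The second is whether the same bounds can be reached by one run of an exterior point rule on the input network. The third is whether some variant attains, on every instance, the nearly linear number of iterations observed in [12].
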